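\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Locating and removing the outliers of block $\omega$-circulant
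preconditioners in parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal residual (MINRES) method for a distributed parabolic control problem, discretized by $n$ uniform steps of the $\theta$-method, $\frac12\le\theta\le1$, with a time-independent symmetric positive semi-definite spatial matrix of order $m$. Fung and Hon proved that their absolute value block $\omega$-circulant preconditioner yields a Hermitian unitary matrix plus a matrix of rank at most $4m$. This leaves the position of the outlying eigenvalues open. We determine all eigenvalues explicitly. For $\omega=-1$ and even $n$, their moduli lie between $1/(2L_n)$ and $L_n=\frac4\pi\log n+4$. In this case, for the five-point Laplacian with equal space and time steps and a fixed regularization parameter, the worst-case iteration count has exact order $\log^2n$. Moreover, for fixed problem data, every positive definite block $\omega$-circulant preconditioner gives a condition number at least of order $\log^2n$ if $\theta>\frac12$, and at least of order $\log n$ if $\theta=\frac12$. We then remove the outliers by using sine and cosine transforms in time. The resulting preconditioner needs $2n$ independent real positive definite spatial solves. For all meshes and regularization parameters, the moduli of all eigenvalues lie in $[1/\sqrt2,1]$ for the backward Euler and Crank--Nicolson methods, and in $[1/\sqrt3,1]$ for the remaining $\theta$.
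\end{abstract}

\noindent{\bf Keywords:} Toeplitz matrices, $\omega$-circulant matrices, absolute value preconditioners, MINRES, trigonometric transforms, parallel-in-time

\bigskip

\noindent{\bf AMS Subject Classification:} 65F08, 65F10, 65M22, 15B05

\section{Introduction}\label{sec:intro}

Optimality systems of parabolic control problems couple an equation running forward in time with one running backward, so all time levels are usually computed together. Background on such problems can be found in \cite{Lions,Troltzsch}.

Our model problem is to minimize
\[
\frac12\|y-g\|^2_{L^2(\Omega\times(0,T))}+\frac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))},\qquad\gamma>0,
\]
under the constraints
\[
y_t-\nabla\cdot(a(x)\nabla y)=f+u\ \text{ in }\Omega\times(0,T],\qquad y=0\ \text{ on }\partial\Omega\times(0,T],\qquad y(\cdot,0)=y_0.
\]
We adopt the discretization used by Fung and Hon \cite{FH24}. In time, it is the $\theta$-method with $\frac12\le\theta\le1$ and $n\ge2$ steps of length $\tau=T/n$. In space, it gives a symmetric positive definite (SPD) mass matrix $M_m$ and a symmetric positive semi-definite stiffness matrix $K_m$. Put
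\[
K=M_m^{-1/2}K_mM_m^{-1/2},\qquad\alpha=\tau/\sqrt\gamma,\qquad\eta=2\theta-1\in[0,1].
\]
Let $Z_0$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere, and let
\[
B_n^{(1)}=I_n-Z_0,\qquad B_n^{(2)}=\theta I_n+(1-\theta)Z_0,\qquad B_n=B_n^{(1)}(B_n^{(2)})^{-1}.
\]
After elimination of the control and a change of variables \cite[Section 1]{FH24}, the discrete optimality system has the matrix
\begin{equation}\label{eq:A}
\cA=\mat{\alpha I_{mn}&\cT^\top\\ \cT&-\alpha I_{mn}},\qquad\cT=B_n\otimes I_m+\tau I_n\otimes K.
\end{equation}

The preconditioners of \cite{FH24} replace $Z_0$ by the $\omega$-circulant shift $Z_\omega=Z_0+\omega\mathbf e_1\mathbf e_n^\top$, where $|\omega|=1$. Thus
\[
S_n^{(1)}=I_n-Z_\omega,\qquad S_n^{(2)}=\theta I_n+(1-\theta)Z_\omega,\qquad S_n=S_n^{(1)}(S_n^{(2)})^{-1},
\]
and
\[
\cA_S=\mat{\alpha I_{mn}&\cS^*\\ \cS&-\alpha I_{mn}},\qquad\cS=S_n\otimes I_m+\tau I_n\otimes K.
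\]
As in \cite{FH24}, $S_n^{(2)}$ is assumed nonsingular whenever $S_n$ appears. Interchanging the block rows of $\cA$ and $\cA_S$ gives a matrix $\widehat\cA$ and its preconditioner $\cP_S$ for the generalized minimal residual (GMRES) method. For MINRES, Fung and Hon use the Hermitian positive definite (HPD) matrix
\begin{equation}\label{eq:PS}
|\cP_S|=\sqrt{\cA_S^2}=\mat{\sqrt{\cS^*\cS+\alpha^2I_{mn}}&\\&\sqrt{\cS\cS^*+\alpha^2I_{mn}}}
\end{equation}
and, when $K$ has no fast diagonalization, its modification
\begin{equation}\label{eq:PMS}
\cP_{MS}=\mat{\sqrt{S_n^*S_n+\alpha^2I_n}&\\&\sqrt{S_nS_n^*+\alpha^2I_n}}\otimes I_m+\tau I_{2n}\otimes K.
\end{equation}

Their main theorem \cite[Theorem 3.3]{FH24} states that $|\cP_S|^{-1}\cA$ is a Hermitian unitary matrix plus a matrix of rank at most $4m$. Write $\pm[a,b]$ for $[-b,-a]\cup[a,b]$. They deduce that the eigenvalues of $\cP_{MS}^{-1}\cA$ lie in $\pm[1/\sqrt2,\sqrt2]$ apart from $\mathcal O(m)$ outliers \cite[Corollary 3.13]{FH24}. Neither result bounds the outliers, so neither gives a convergence rate when $m$ is large. Parameter-independent convergence of MINRES is left as a question in the conclusions of \cite{FH24}.

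We first replace the rank estimate by a formula for the whole spectrum (Theorem \ref{thm:exact}). For $\omega=-1$ and even $n$, the choice tested in \cite{FH24}, it shows that $\mathcal O(\log^2n)$ iterations reach any fixed tolerance, uniformly in $m$, $\gamma$ and $\theta$. For the five-point Laplacian with mesh size $\tau$ and fixed $\gamma$, the preconditioner $|\cP_S|$ needs this many iterations in the worst case (Theorem \ref{thm:iterations}). We also show that, for fixed problem data, no HPD block $\omega$-circulant preconditioner keeps the condition number bounded (Theorem \ref{thm:barrier}).

A different transform is therefore needed. We propose
\begin{equation}\label{eq:PB}
\cP_B=\mat{\sqrt{B_n^\top B_n+\alpha^2I_n}&\\&\sqrt{B_nB_n^\top+\alpha^2I_n}}\otimes I_m+\tau I_{2n}\otimes K.
\end{equation}
For $\theta=\frac12$ and $\theta=1$, the two square roots are diagonalized by a fast sine transform and a fast cosine transform, respectively. To have fast transforms for every $\theta$, let $\vartheta_k=\frac{(2k-1)\pi}{2n}$ and
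\begin{equation}\label{eq:VU}
V_n=\sqrt{\tfrac2n}\big[\sin((j-\tfrac12)\vartheta_k)\big]_{j,k=1}^n,\quad
U_n=\sqrt{\tfrac2n}\big[\cos((j-\tfrac12)\vartheta_k)\big]_{j,k=1}^n,\quad
\Sigma_n=\diag\bigg(\frac2{\sqrt{\cot^2\frac{\vartheta_k}2+\eta^2}}\bigg).
\end{equation}
Here $V_n$ and $U_n$ are the orthogonal sine and cosine transforms of type IV \cite{BYR}. Our second preconditioner is
\begin{equation}\label{eq:PF}
\cP_F=\mat{V_n\sqrt{\Sigma_n^2+\alpha^2I_n}\,V_n^\top&\\&U_n\sqrt{\Sigma_n^2+\alpha^2I_n}\,U_n^\top}\otimes I_m+\tau I_{2n}\otimes K.
\end{equation}
With $\sigma(\cdot)$ denoting the spectrum, Theorem \ref{thm:main} gives
\[
\sigma(\cP_B^{-1}\cA)\subseteq\pm\Big[\frac1{\sqrt2},1\Big],\qquad\sigma(\cP_F^{-1}\cA)\subseteq\pm\Big[\frac1{\sqrt3},1\Big]
\]
for all $n$, $K$, $\gamma$ and $\theta$ as above. There are no outliers, and the ratio of the endpoints is smaller than in \cite[Corollary 3.13]{FH24}. Applying $\cP_F$, or $\cP_B$ with $\theta\in\{\frac12,1\}$, takes fast transforms and the same number and type of spatial solves as applying $\cP_{MS}$. This answers the question of \cite{FH24}.

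\begin{remark}
Several ingredients have precedents. Absolute value preconditioning is developed in \cite{VK,PW}, and the additive form of \eqref{eq:PB} is taken from \eqref{eq:PMS}. The intervals $\pm[1/\sqrt2,1]$ are known for two-by-two systems with symmetric blocks \cite{BCW}, and robust MINRES solvers are known for time-periodic control \cite{KK}. In the periodic setting the temporal matrix is normal, which $B_n$ is not. For parabolic equations without control, trigonometric transforms in time are used in \cite{NS,CMS}. Pairing quarter-wave sines with quarter-wave cosines underlies the modified Hilbert transform of Steinbach and Zank \cite{SZ}. That a preconditioner with the wrong boundary conditions can lose mesh independence is a theme of \cite{MP}.
\end{remark}

Circulant preconditioning of the control problem goes back to Wu and Zhou \cite{WZ}. The closest spectral analysis is that of Bouillon, Samaey and Meerbergen \cite{BSM}, who computed the eigenvalues of $\cP_S^{-1}\widehat\cA$ for $\theta=1$ and $\omega=\pm1$. A time-continuous counterpart is given in \cite{Garai}. These works do not treat $|\cP_S|^{-1}\cA$, whose outliers behave differently.

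Parameter-robust parallel-in-time solvers are already available for other Krylov methods. Lin and Wu \cite{LW} apply conjugate gradients to a Schur complement with an $\epsilon$-circulant preconditioner. For the full system, robust GMRES rates were proved for a rotated block diagonal $\epsilon$-circulant preconditioner, for $\theta=1$ in \cite{HFL} and for $\theta=\frac12$ in \cite{FH26}. These two results take $\epsilon=\mathcal O(\sqrt\tau)$, and the preconditioner involves complex shifts and a transform whose condition number is about $1/\epsilon$. Our preconditioners have no parameter, use orthogonal transforms and real SPD solves, and allow short recurrences. The factor per step that we obtain for $\cP_B$ is $\sqrt2-1$. This equals the asymptotic convergence factor of the segment $1+\ii[-1,1]$, which encloses the spectrum for the ideal, time-sequential preconditioner in \cite[Theorem 2]{FH26}.

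Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} contains the spectral results and the implementation. Section \ref{sec:examples} gives worked examples and relates the theory to iteration counts reported in \cite{FH24}.

\section{Preliminaries on $\omega$-circulant matrices and inequalities}\label{sec:prelim}

Let $z_k=e^{\ii\phi_k}$, $k=1,\dots,n$, be the roots of $z^n=\omega$, with $\phi_k\in[-\pi,\pi)$. The vectors $\mathbf x_k=n^{-1/2}(z_k^{1-j})_{j=1}^n$ are orthonormal and satisfy
\begin{equation}\label{eq:fourier}
Z_\omega\mathbf x_k=z_k\mathbf x_k,\qquad\mathbf x_k^*\mathbf e_1=n^{-1/2},\qquad\omega\mathbf e_n^\top\mathbf x_k=n^{-1/2}z_k.
\end{equation}
Put $c_k=\cos\frac{\phi_k}2$ and $s_k=\sin\frac{\phi_k}2$. The eigenvalues of $S_n^{(2)}$ and $S_n$ are, respectively,
\begin{equation}\label{eq:bk}
b_k=\theta+(1-\theta)z_k=e^{\ii\phi_k/2}(c_k-\ii\eta s_k),\qquad a_k=\frac{1-z_k}{b_k}=\frac{-2\ii s_k}{c_k-\ii\eta s_k}.
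\end{equation}
Note that $\re a_k=2\eta s_k^2/|b_k|^2\ge0$. With
\[
q=\frac{\eta-1}{\eta+1}=-\frac{1-\theta}\theta\in[-1,0],\qquad\beta=1-\omega q^n,
\]
we have $\det S_n^{(2)}=\theta^n\beta$. Hence $S_n^{(2)}$ is singular only when $\theta=\frac12$ and $\omega=(-1)^n$.

\begin{lemma}\label{lem:sum}
Let $a>0$, $b\ge0$ and $x=\frac{b-a}{b+a}$, and suppose that $\omega x^n\ne1$. Then
\[
\frac1n\sum_{k=1}^n\frac{ab+\ii(b^2-a^2)c_ks_k}{a^2c_k^2+b^2s_k^2}=\frac{1+\omega x^n}{1-\omega x^n}.
\]
\end{lemma}

\begin{proof}
The $k$th summand equals $\frac{bc_k-\ii as_k}{ac_k-\ii bs_k}=\frac{1+xz_k}{1-xz_k}=\frac2{1-xz_k}-1$. Now use $(1-xz_k)^{-1}=(1-\omega x^n)^{-1}\sum_{j=0}^{n-1}(xz_k)^j$ and $\sum_kz_k^j=0$ for $0<j<n$.
\end{proof}

We write $X\preceq Y$ if $Y-X$ is positive semi-definite, and $\|\cdot\|$ for the Euclidean and spectral norms. For HPD $P$ and nonsingular Hermitian $A$, the condition number $\kappa(P^{-1}A)$ is the ratio of the largest to the smallest modulus of the eigenvalues. We use the following standard facts.

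\begin{enumerate}[(F1)]
\item (L\"owner--Heinz \cite{Bhatia}.) If $0\preceq X\preceq Y$, then $\sqrt X\preceq\sqrt Y$.
\item (Ostrowski \cite{HJ}.) If $P,P'$ are HPD and $C_1P\preceq P'\preceq C_2P$, then the $i$th smallest eigenvalue of $P^{-1}A$ is that of $P'^{-1}A$ times a number in $[C_1,C_2]$.
\item (Minkowski \cite{HJ}.) For positive semi-definite $X,Y$ of order $N$, $\det(X+Y)^{1/N}\ge(\det X)^{1/N}+(\det Y)^{1/N}$.
\item (\cite[Chapter 4]{Bhatia}.) The geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ of HPD matrices is symmetric and monotone in its arguments. Also, $(X\#Y)^{-1}=X^{-1}\#Y^{-1}$, and $G(X\#Y)G^*=(GXG^*)\#(GYG^*)$ for nonsingular $G$.
\item (\cite[Section 3.1]{Greenbaum}.) Let $R_k(P)$ be the maximum, over initial residuals $\mathbf r_0\neq\mathbf 0$, of $\|\mathbf r_k\|_{P^{-1}}/\|\mathbf r_0\|_{P^{-1}}$ for MINRES with preconditioner $P$ in exact arithmetic. With $\kappa=\kappa(P^{-1}A)$,
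\[
R_k(P)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\sigma(P^{-1}A)}|p(\lambda)|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor k/2\rfloor}.
\]
\item Let $p$ be a polynomial of degree at most $k$. On a compact interval $I$, Markov's inequality gives $\max_I|p'|\le2k^2|I|^{-1}\max_I|p|$. If $\cE=[e_1,e_2]\cup[e_3,e_4]$ with $0<e_1<e_2<e_3<e_4$, then the Bernstein--Walsh inequality \cite{Ransford} gives $|p(0)|\le e^{kG_\cE}\max_\cE|p|$. Here $G_\cE$ is the value at $0$ of the Green function of $\mathbb C\setminus\cE$ with pole at infinity. For some $x_0\in(e_2,e_3)$, it equals \cite[Section 14]{Widom}
\[
G_\cE=\int_0^{e_1}\frac{(x_0-x)\,dx}{\sqrt{(e_1-x)(e_2-x)(e_3-x)(e_4-x)}}.
\]
\end{enumerate}

\section{Main results}\label{sec:main}

An orthogonal diagonalization of $K$ splits $\cA$, $\cA_S$ and $|\cP_S|$ into $m$ blocks of order $2n$, one for each eigenvalue $\mu\ge0$ of $\tau K$. These blocks are
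\[
A(\mu)=\mat{\alpha I_n&B_n^\top+\mu I_n\\B_n+\mu I_n&-\alpha I_n},\quad
A_S(\mu)=\mat{\alpha I_n&S_n^*+\mu I_n\\S_n+\mu I_n&-\alpha I_n},\quad D(\mu)=\sqrt{A_S(\mu)^2}.
\]
We define them for every $\mu\ge0$, and often drop the argument. Let
\[
\rho=\sqrt{\mu^2+\alpha^2},\qquad\nu=\sqrt{(2+\eta\mu)^2+\eta^2\alpha^2}\ge2,\qquad w_k=\rho^2c_k^2+\nu^2s_k^2.
\]
We call the pairs $(\mathbf x_k,\mathbf 0)$, $(\mathbf 0,\mathbf x_k)$, $k=1,\dots,n$, the Fourier basis of $\mathbb C^{2n}$. In this basis, $A_S=\bigoplus_kA_k$ and $D=\bigoplus_kd_kI_2$, where, by \eqref{eq:bk},
\begin{equation}\label{eq:dk}
A_k=\mat{\alpha&\bar a_k+\mu\\a_k+\mu&-\alpha},\qquad d_k^2=|a_k|^2+\alpha^2+2\mu\re a_k+\mu^2=\frac{w_k}{|b_k|^2}.
\end{equation}

Expanding the squares gives $\nu^2-\eta^2\rho^2=4(1+\eta\mu)$ and $(2\mu+\eta\rho^2)^2+4\alpha^2=\rho^2\nu^2$. We may therefore define $\psi\in(0,\frac\pi2]$, $r\in(-1,1)$ and $t$, with $\re t>0$, by
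\[
e^{\ii\psi}=\frac{2\mu+\eta\rho^2+2\ii\alpha}{\rho\nu},\qquad r=\frac{\nu-\rho}{\nu+\rho},\qquad t=\frac{1+\omega r^n}{1-\omega r^n}.
\]
The spectra will be expressed through three functions of $\mu$:
\begin{equation}\label{eq:three}
\chi=\frac\beta2\big(1+\cos\psi\re t+\ii\im t\big),\quad
\Delta=\frac{|\beta|}2\sqrt{1+2\cos\psi\re t+|t|^2},\quad
\ell=\frac{|\beta|}n\sum_{k=1}^n\frac1{|b_k|\sqrt{w_k}}.
\end{equation}
Since $0\le\cos\psi\le1$,
\begin{equation}\label{eq:Delta}
\frac{|\beta|}2\le\Delta\le\frac{|\beta|}2|1+t|=\frac{|\beta|}{|1-\omega r^n|}.
\end{equation}

\subsection{GMRES - the exact low-rank correction}

We begin with two lemmas that describe $A-A_S$.

\begin{lemma}\label{lem:rank}
Let $\beta\ne0$. Then $B_n=S_n+\mathbf u\mathbf v^*$ for vectors $\mathbf u,\mathbf v\in\mathbb C^n$ satisfying
\[
|\mathbf x_k^*\mathbf u|^2=|\mathbf x_k^*\mathbf v|^2=\frac{|\beta|}{n|b_k|^2},\qquad(\mathbf v^*\mathbf x_k)(\mathbf x_k^*\mathbf u)=\frac{\beta z_k}{nb_k^2}.
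\]
\end{lemma}

\begin{proof}
Multiplying out, we find
\[
S_n^{(2)}(B_n-S_n)B_n^{(2)}=S_n^{(2)}B_n^{(1)}-S_n^{(1)}B_n^{(2)}=Z_\omega-Z_0=\omega\mathbf e_1\mathbf e_n^\top.
\]
Moreover, $S_n^{(2)}=B_n^{(2)}+(1-\theta)\omega\mathbf e_1\mathbf e_n^\top$ and $\mathbf e_n^\top(B_n^{(2)})^{-1}\mathbf e_1=q^{n-1}/\theta$. Hence $\mathbf e_n^\top(B_n^{(2)})^{-1}S_n^{(2)}=\beta\mathbf e_n^\top$. It follows that $B_n-S_n=\mathbf u\mathbf v^*$ with
\[
\mathbf u=\beta|\beta|^{-1/2}(S_n^{(2)})^{-1}\mathbf e_1,\qquad\mathbf v^*=|\beta|^{1/2}\omega\mathbf e_n^\top(S_n^{(2)})^{-1}.
\]
The stated formulas now follow from \eqref{eq:fourier}.
\end{proof}

Consequently,
\begin{equation}\label{eq:split}
A=A_S+WJW^*,\qquad W=\mat{\mathbf v&\mathbf 0\\\mathbf 0&\mathbf u}\in\mathbb C^{2n\times2},\qquad J=\mat{0&1\\1&0}.
\end{equation}

\begin{lemma}\label{lem:N}
Let $\beta\ne0$ and $\xi=\frac{|\beta|}2\sin\psi\re t$. Then
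\[
W^*D^{-1}W=\ell I_2,\qquad N:=J+W^*A_S^{-1}W=\mat{\xi&\chi\\\bar\chi&-\xi},\qquad-\det N=\xi^2+|\chi|^2=\Delta^2.
\]
\end{lemma}

\begin{proof}
The first identity follows from Lemma \ref{lem:rank} and \eqref{eq:dk}. Since $A_k^{-1}=d_k^{-2}A_k$, the diagonal entries of $W^*A_S^{-1}W$ are $\pm\frac{\alpha|\beta|}n\sum_kw_k^{-1}$. The real part of Lemma \ref{lem:sum} with $(a,b)=(\rho,\nu)$ shows that they equal $\pm\alpha|\beta|\re t/(\rho\nu)=\pm\xi$.

By Lemma \ref{lem:rank} and \eqref{eq:bk}, the $(1,2)$ entry of $W^*A_S^{-1}W$ is
\begin{equation}\label{eq:entry}
\frac\beta n\sum_{k=1}^n\frac{z_k(\bar a_k+\mu)}{b_k^2d_k^2}=\frac\beta n\sum_{k=1}^n\frac{\mu c_k+\ii(2+\eta\mu)s_k}{(c_k-\ii\eta s_k)w_k}.
\end{equation}
We use the decomposition
\[
2\,\frac{\mu c_k+\ii(2+\eta\mu)s_k}{(c_k-\ii\eta s_k)w_k}
=\frac{2\mu+\eta\rho^2+\ii(\nu^2-\rho^2)c_ks_k}{w_k}-\frac{\eta+\ii(\eta^2-1)c_ks_k}{c_k^2+\eta^2s_k^2}.
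\]
To verify it, multiply by $w_k(c_k^2+\eta^2s_k^2)$ and use $\nu^2-\eta^2\rho^2=4(1+\eta\mu)$. Both sides become
\[
2\mu c_k^2-2\eta(2+\eta\mu)s_k^2+4\ii(1+\eta\mu)c_ks_k.
\]
By Lemma \ref{lem:sum} with $(a,b)=(\rho,\nu)$ and $(a,b)=(1,\eta)$, the two fractions on the right have the averages $\cos\psi\re t+\ii\im t$ and $(2-\beta)/\beta$. Hence \eqref{eq:entry} equals $\chi-1$. Finally, $\xi^2+|\chi|^2=\Delta^2$ follows from \eqref{eq:three}.
\end{proof}

\begin{proposition}\label{prop:gmres}
Let $\beta\ne0$. Then $\rank(\cP_S^{-1}\widehat\cA-I_{2mn})=2m$. Each eigenvalue $\mu$ of $\tau K$ contributes to $\cP_S^{-1}\widehat\cA$ the eigenvalue $1$, repeated $2n-2$ times, and the pair
\[
\re\chi\pm\ii\sqrt{\Delta^2-(\re\chi)^2}.
\]
\end{proposition}

\begin{proof}
We have $\cP_S^{-1}\widehat\cA=\cA_S^{-1}\cA$, whose blocks are $I_{2n}+A_S^{-1}WJW^*$ with $\rank W=2$. Apart from $2n-2$ ones, the eigenvalues of a block are those of $I_2+JW^*A_S^{-1}W=JN$. This matrix has trace $2\re\chi$ and determinant $\Delta^2$.
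\end{proof}

Proposition \ref{prop:gmres} halves the rank bound in \cite[Proposition 3.1]{FH24}. For $\theta=1$ and $\omega=\pm1$, these eigenvalues were found in \cite[Theorem 2.1]{BSM}. They do not involve $\ell$, which enters only when the absolute value is taken.

\subsection{MINRES - the spectrum for the absolute value preconditioner}

The next theorem sharpens \cite[Theorem 3.3]{FH24} to a complete description of the spectrum.

\begin{theorem}\label{thm:exact}
Let $\cA$ and $|\cP_S|$ be given by \eqref{eq:A} and \eqref{eq:PS}, with $\beta\ne0$. Then $|\cP_S|^{-1}\cA$ is the sum of a Hermitian unitary matrix and a matrix of rank $2m$. Each eigenvalue $\mu$ of $\tau K$ contributes the eigenvalues $1$ and $-1$, each repeated $n-2$ times, and the four eigenvalues $\pm\lambda_+(\mu)$, $\pm\lambda_-(\mu)$, where
\begin{equation}\label{eq:lambda}
\lambda_\pm=\frac12\Big(\sqrt{\ell^2+2\re\chi+2\Delta}\pm\sqrt{\ell^2+2\re\chi-2\Delta}\Big),\qquad0<\lambda_-\le1\le\lambda_+.
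\end{equation}
\end{theorem}

\begin{proof}
The matrix $Q=D^{-1}A_S$ is Hermitian and unitary, so \eqref{eq:split} gives the first claim. Every $A_k$ has trace zero, so $\det(Q-\lambda I)=(\lambda^2-1)^n$.

Put $X=D^{-1/2}W$. Then $D^{-1/2}AD^{-1/2}=Q+XJX^*$, and Lemma \ref{lem:N} gives $X^*X=\ell I_2$ and $X^*QX=N-J$. For real $\lambda\ne\pm1$ we have $(Q-\lambda I)^{-1}=(Q+\lambda I)/(1-\lambda^2)$. Therefore
\begin{align*}
\det(Q+XJX^*-\lambda I)
&=(\lambda^2-1)^n\det\Big(I_2+\frac{J(N-J+\lambda\ell I_2)}{1-\lambda^2}\Big)\\
&=-(\lambda^2-1)^{n-2}\det(N-\lambda^2J+\lambda\ell I_2)\\
&=(\lambda^2-1)^{n-2}\,\Phi(\lambda^2),
\end{align*}
where, for real $x$,
\[
\Phi(x)=|\chi-x|^2+\xi^2-\ell^2x=x^2-(\ell^2+2\re\chi)x+\Delta^2.
\]
Now $\Phi(0)=\Delta^2>0$. Also $\Phi(1)\le0$, because $|\chi-1|^2+\xi^2=\|X^*QX\|^2\le\ell^2$. Thus $\Phi$ has roots $0<\lambda_-^2\le1\le\lambda_+^2$, and their positive square roots satisfy
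\begin{equation}\label{eq:vieta}
\lambda_+^2+\lambda_-^2=\ell^2+2\re\chi,\qquad\lambda_+\lambda_-=\Delta.
\end{equation}
Solving for $\lambda_+\pm\lambda_-$ yields \eqref{eq:lambda}.
\end{proof}

\begin{corollary}\label{cor:skew}
Let $\omega=-1$, let $n$ be even, and put $L_n=\frac4\pi\log n+4$. Then, for every $\mu\ge0$,
\begin{equation}\label{eq:skew}
\ell\le\lambda_+\le\ell+1\le L_n,\qquad\frac1{2\lambda_+}\le\lambda_-\le\frac2{\lambda_+}.
\end{equation}
In particular, for all $K$, $\gamma$ and $\theta\in[\frac12,1]$,
\[
\sigma(|\cP_S|^{-1}\cA)\subseteq\pm\Big[\frac1{2L_n},L_n\Big],\qquad\sigma(\cP_{MS}^{-1}\cA)\subseteq\pm\Big[\frac1{2\sqrt2L_n},L_n\Big].
\]
\end{corollary}

\begin{proof}
Here $\beta=1+q^n\in[1,2]$ and $t=(1-r^n)/(1+r^n)\in(0,1]$. Hence $\chi$ is real and $\frac12\le\chi\le\Delta\le2$. By \eqref{eq:vieta}, this gives the bounds on $\lambda_-$. Since $\lambda_-\le1$, it also gives $\lambda_+^2\ge\ell^2+2\chi-1\ge\ell^2$. Finally, $(\lambda_+-\lambda_-)^2=\ell^2+2\chi-2\Delta\le\ell^2$, so $\lambda_+\le\ell+1$.

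From $|b_k|\ge|c_k|$ and $\sqrt{w_k}\ge2|s_k|$ we obtain
\begin{equation}\label{eq:csc}
\ell\le\frac2n\sum_{k=1}^n\frac1{|\sin\phi_k|}=\frac4n\sum_{j=1}^{n/2}\csc\frac{(2j-1)\pi}n.
\end{equation}
For $n=2$, the right side is $2$. For $n\ge4$, the first and last terms together contribute at most $4$, since $\csc\frac\pi n\le\frac n2$. By convexity of $\csc$, the other terms contribute at most
\[
\frac2\pi\int_{2\pi/n}^{\pi-2\pi/n}\csc x\,dx=\frac4\pi\log\cot\frac\pi n\le\frac4\pi\log\frac n\pi\le\frac4\pi\log n-1.
\]
So $\ell+1\le L_n$, which proves \eqref{eq:skew} and the first inclusion.

The matrix $\cP_{MS}$ is diagonal in the same basis as $|\cP_S|$, with entries $\sqrt{|a_k|^2+\alpha^2}+\mu$. By \eqref{eq:dk} and $0\le\re a_k\le|a_k|$, we have $\frac1{\sqrt2}\cP_{MS}\preceq|\cP_S|\preceq\cP_{MS}$. The second inclusion follows from (F2).
\end{proof}

By (F5), in the setting of Corollary \ref{cor:skew} both preconditioners reach a fixed tolerance in $\mathcal O(\log^2n)$ iterations. For lower bounds, write $\ell=\ell_1+\ell_2$, where $\ell_i$ is the part of the sum in \eqref{eq:three} over the index set $\mathcal I_i$, with
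\[
\mathcal I_1=\{k:\phi_k\in[0,\pi)\},\qquad\mathcal I_2=\{k:\phi_k\in[-\pi,0)\}.
\]

\begin{lemma}\label{lem:ell}
Let $\beta\ne0$. Then $\displaystyle\ell_i\ge\frac{|\beta|}{\pi\nu}\log\frac n{2+n\rho}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Each $\mathcal I_i$ has at least $\lfloor n/2\rfloor$ elements, and the $j$th smallest of the corresponding numbers $|\phi_k|$ is at most $2\pi j/n$. As $|b_k|\le1$ and $\sqrt{w_k}\le\rho+\nu|\phi_k|/2$,
\[
\frac{\ell_i}{|\beta|}\ge\sum_{j=1}^{\lfloor n/2\rfloor}\frac1{n\rho+\pi\nu j}\ge\int_1^{n/2}\frac{dx}{n\rho+\pi\nu x}\ge\frac1{\pi\nu}\log\frac{\pi\nu n/2}{n\rho+\pi\nu}.
\]
The claim follows because $\pi\nu\ge2$.
\end{proof}

A few isolated outliers would hardly delay MINRES. We now show that, for a standard discretization, the outliers are dense enough to force the full iteration count.

\begin{theorem}\label{thm:iterations}
Let $\omega=-1$, $T=1$ and $\theta\in[\frac12,1]$, and fix $\gamma>0$. Let $K$ be the five-point negative Dirichlet Laplacian on $(0,1)^2$ with mesh size $1/n$. There are $C$ and $n_0$, depending only on $\gamma$, such that for even $n\ge n_0$,
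\[
R_k(|\cP_S|)\ge\frac12\exp\Big(-\frac{Ck}{\log^2n}\Big),\qquad0\le k\le n^{1/10}.
\]
Hence, for each fixed tolerance in $(0,\frac12)$, the worst-case number of MINRES iterations is $\Theta(\log^2n)$ as $n\to\infty$ through even values.
\end{theorem}

\begin{proof}
Throughout, $n$ is even and large. The spectrum of $\tau K$ contains the numbers
\[
\mu_j=4n\Big(\sin^2\frac{j\pi}{2n}+\sin^2\frac\pi{2n}\Big),\qquad j_0:=\lceil n^{1/4}\rceil\le j\le n-1.
\]
They increase from $\mu_{j_0}=\mathcal O(n^{-1/2})$ to $\mu_{n-1}=4n$. Since $\sin x/x$ decreases on $(0,\frac\pi2]$,
\begin{equation}\label{eq:ratio}
\mu_{j+1}/\mu_j\le(1+1/j)^2\le1+\varepsilon,\qquad\varepsilon:=3n^{-1/4}.
\end{equation}

\emph{Step 1: the range of $\lambda_\pm$.} The numbers $|c_k|$ are $\sin\frac{(2j-1)\pi}{2n}\ge\frac{2j-1}n$, $1\le j\le n/2$, each taken twice. Hence $\sum_kc_k^{-2}\le\pi^2n^2/4$. At $\mu=4n$, the bound $|b_k|\sqrt{w_k}\ge\mu c_k^2$ gives $\ell\le\pi^2/8<2$. By \eqref{eq:skew}, $\lambda_+\le3$ and $\lambda_-\ge\frac16$ there.

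At $\mu=\mu_{j_0}$, we have $\rho=\mathcal O(n^{-1/2})$ and $\nu\le3$. Lemma \ref{lem:ell} gives
\[
\ell\ge\frac1{3\pi}\log n-\mathcal O(1)\ge Y:=\frac1{10}\log n.
\]
So $\lambda_+\ge Y$ and $\lambda_-\le2/Y$ there. By continuity, the values of $\lambda_-^2$ and $\lambda_+^2$ on $[\mu_{j_0},4n]$ cover the set
\[
\cE=\Big[\frac4{Y^2},\frac1{36}\Big]\cup[9,Y^2].
\]

\emph{Step 2: density of the outliers.} Let $0<\mu\le\mu'\le(1+\varepsilon)\mu$. By \eqref{eq:dk},
\[
\mu I\preceq D(\mu)\preceq D(\mu')\preceq(1+\varepsilon)D(\mu).
\]
Also, $\|A(\mu')-A(\mu)\|\le\varepsilon\mu$. By Weyl's inequality, the ordered eigenvalues of $D(\mu)^{-1}A(\mu')$ are within $\varepsilon$ of those of $D(\mu)^{-1}A(\mu)$. By (F2) and \eqref{eq:skew}, they are within $\varepsilon L_n$ of those of $D(\mu')^{-1}A(\mu')$. The numbers $\lambda_-$ and $\lambda_+$ occupy positions $n+1$ and $2n$ in this ordering, so
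\[
|\lambda_\pm(\mu')-\lambda_\pm(\mu)|\le\varepsilon(1+L_n).
\]

Let $\mathcal F=\{\lambda^2:\lambda\in\sigma(|\cP_S|^{-1}\cA)\}$. By Step 1 and \eqref{eq:ratio}, every point of $\cE$ is within
\[
\delta:=2\varepsilon L_n(1+L_n)=\mathcal O(n^{-1/4}\log^2n)
\]
of $\mathcal F$. Both components of $\cE$ have length at least $\frac1{72}>2\delta$. By first moving to distance at least $\delta$ from the endpoints, we see that every point of $\cE$ is within $2\delta$ of a point of $\mathcal F$ in the same component. Thus, for a polynomial $\widetilde p$ of degree at most $k\le n^{1/10}$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\max_{\mathcal F}|\widetilde p|\ge(1-288k^2\delta)\max_\cE|\widetilde p|\ge\tfrac12\max_\cE|\widetilde p|.
\end{equation}

\emph{Step 3: the residual.} For our set $\cE$, the formula in (F6) gives
\[
G_\cE\le\frac{2e_3\sqrt{e_1}}{\sqrt{(e_2-e_1)(e_3-e_1)(e_4-e_1)}}=\mathcal O(Y^{-2}).
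\]
Let $\deg p\le k$ and $p(0)=1$, and define $\widetilde p$ by $\widetilde p(\lambda^2)=\frac12(p(\lambda)+p(-\lambda))$. By Theorem \ref{thm:exact}, the spectrum is symmetric about $0$. Using \eqref{eq:markov} and (F6), we get
\[
\max_{\sigma(|\cP_S|^{-1}\cA)}|p|\ge\max_{\mathcal F}|\widetilde p|\ge\tfrac12e^{-kG_\cE}.
\]
By (F5), this is the claimed bound on $R_k$. Since $n^{1/10}/\log^2n\to\infty$, it gives the lower bound on the iteration count. The upper bound follows from Corollary \ref{cor:skew} and (F5).
\end{proof}

\begin{remark}
For fixed $m$, Theorem \ref{thm:exact} shows that MINRES terminates within $4m+2$ steps for every $n$. In this sense the count does not depend on the time step, as observed in \cite{FH24}. Theorem \ref{thm:iterations} shows that this independence is lost in the worst case when both meshes are refined. The theorem is asymptotic, and our proof gives a very large $n_0$.
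\end{remark}

\subsection{MINRES - arbitrary block $\omega$-circulant preconditioners}

Call a matrix of order $2mn$ \emph{block $\omega$-circulant} if it commutes with $\mathcal Z=I_2\otimes Z_\omega\otimes I_m$. This class contains $|\cP_S|$ and $\cP_{MS}$. It allows an arbitrary $2m\times2m$ matrix at each temporal frequency, which may couple state and adjoint and need not commute with $I_2\otimes K$.

\begin{proposition}\label{prop:barrier}
Let $\beta\ne0$, and let $\cP$ be HPD and block $\omega$-circulant. Then, for every eigenvalue $\mu$ of $\tau K$,
\[
\kappa(\cP^{-1}\cA)\ge\frac{\ell_1(\mu)\,\ell_2(\mu)}{\Delta(\mu)}.
\]
\end{proposition}

\begin{proof}
Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest moduli of the eigenvalues of $\cP^{-1}\cA$.

\emph{Step 1: reduction to one spatial mode.} The inclusion $\sigma(\cP^{-1}\cA)\subseteq\pm[\underline\lambda,\overline\lambda]$ is equivalent to
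\begin{equation}\label{eq:order}
\underline\lambda^2\,\cP\preceq\cA\cP^{-1}\cA\preceq\overline\lambda^2\,\cP.
\end{equation}
Let $\mathbf y$ be a real unit vector with $\tau K\mathbf y=\mu\mathbf y$. The reflection $\cR=I_{2n}\otimes(I_m-2\mathbf y\mathbf y^\top)$ commutes with $\cA$ and $\mathcal Z$. Hence $\cR\cP\cR$ is block $\omega$-circulant and also satisfies \eqref{eq:order}. Put $\cP'=\cP\#(\cR\cP\cR)$. By (F4),
\[
\cA\cP'^{-1}\cA=(\cA\cP^{-1}\cA)\#\big(\cA(\cR\cP\cR)^{-1}\cA\big),
\]
so $\cP'$ satisfies \eqref{eq:order} by monotonicity. Again by (F4), $\cR\cP'\cR=\cP'$ and $\mathcal Z\cP'\mathcal Z^*=\cP'$.

Thus $\cP'$ leaves $\mathbb C^{2n}\otimes\mathbf y$ invariant. Its restriction $P$ to this subspace commutes with $I_2\otimes Z_\omega$ and satisfies $\sigma(P^{-1}A)\subseteq\pm[\underline\lambda,\overline\lambda]$, where $A=A(\mu)$. Since the $z_k$ are distinct, $P=\bigoplus_kP_k$ in the Fourier basis, with HPD blocks $P_k$ of order $2$.

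\emph{Step 2: off-diagonal blocks.} We work in the Fourier basis. There $W$ consists of stacked blocks $W_k=\diag(\mathbf x_k^*\mathbf v,\mathbf x_k^*\mathbf u)$. Put
\[
h_k=|\det W_k|=\frac{|\beta|}{n|b_k|^2},\qquad p_k=\sqrt{\det P_k},\qquad\text{so that}\qquad\ell_i=\sum_{k\in\mathcal I_i}\frac{h_k}{d_k}.
\]
If $X_1,X_2$ have two columns and rank $2$, and $G$ has order $2$, then QR factorizations of $X_1$ and $X_2$ show that
\begin{equation}\label{eq:det}
\|X_1GX_2^*\|^2\ge|\det G|\,\det(X_1^*X_1)^{1/2}\det(X_2^*X_2)^{1/2}.
\end{equation}

Since $A_S$ and $P$ are block diagonal, \eqref{eq:split} shows that the $(\mathcal I_1,\mathcal I_2)$ block of $P^{-1/2}AP^{-1/2}$ is $X_1JX_2^*$. Here $X_i$ stacks the matrices $P_k^{-1/2}W_k$, $k\in\mathcal I_i$. This block has norm at most $\overline\lambda$. By \eqref{eq:det} and (F3),
\[
\overline\lambda^2\ge\prod_{i=1}^2\ \sum_{k\in\mathcal I_i}\frac{h_k}{p_k}.
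\]

The Woodbury formula gives $A^{-1}=A_S^{-1}-A_S^{-1}WN^{-1}W^*A_S^{-1}$. So the $(\mathcal I_1,\mathcal I_2)$ block of $P^{1/2}A^{-1}P^{1/2}$ is $-Y_1N^{-1}Y_2^*$, where $Y_i$ stacks the matrices $P_k^{1/2}A_k^{-1}W_k$, $k\in\mathcal I_i$. This block has norm at most $1/\underline\lambda$. As $|\det A_k|=d_k^2$ and $|\det N|=\Delta^2$, the same argument gives
\[
\underline\lambda^{-2}\ge\frac1{\Delta^2}\prod_{i=1}^2\ \sum_{k\in\mathcal I_i}\frac{h_kp_k}{d_k^2}.
\]
Multiply the last two inequalities and apply the Cauchy--Schwarz inequality for each $i$. The $p_k$ cancel, leaving $(\overline\lambda/\underline\lambda)^2\ge\ell_1^2\ell_2^2/\Delta^2$.
\end{proof}

\begin{theorem}\label{thm:barrier}
Fix $\theta\in[\frac12,1]$ and $T,\gamma,\Lambda>0$. There are $C>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the smallest eigenvalue of $K$ be at most $\Lambda$, let $|\omega|=1$, and let $\cP$ be any HPD block $\omega$-circulant matrix. Then
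\[
\kappa(\cP^{-1}\cA)\ge
\begin{cases}
C\log^2n,&\theta>\frac12,\\[2pt]
C\max\big\{|\omega-(-1)^n|\log^2n,\ \log n\big\},&\theta=\frac12.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose first that $\beta\ne0$, and let $\mu$ be the smallest eigenvalue of $\tau K$. Then
\[
T/\sqrt\gamma\le n\rho\le T\sqrt{\Lambda^2+1/\gamma}.
\]
For large $n$ we have $\rho\le1$ and $2\le\nu\le3$, so $0\le r\le1-\rho/2$. Hence $|1-\omega r^n|\ge C_1:=1-e^{-T/(2\sqrt\gamma)}$. Proposition \ref{prop:barrier}, \eqref{eq:Delta} and Lemma \ref{lem:ell} give, for some $C_2>0$ and all large $n$,
\begin{equation}\label{eq:lower}
\kappa(\cP^{-1}\cA)\ge\frac{C_1\ell_1\ell_2}{|\beta|},\qquad\ell_1,\ell_2\ge C_2|\beta|\log n.
\end{equation}
Thus $\kappa(\cP^{-1}\cA)\ge C_1C_2^2|\beta|\log^2n$. If $\theta>\frac12$, then $|\beta|\ge1-|q|>0$ for every $\omega$, which settles this case.

Let $\theta=\frac12$, so that $|\beta|=|\omega-(-1)^n|$. Only the bound $C\log n$ remains. Choose $k$ with $z_k=-e^{\ii\delta}$ and $|\delta|\le\pi/n$. Then $\beta=1-e^{\ii n\delta}$, $b_k=\frac12(1-e^{\ii\delta})$ and $\sqrt{w_k}\le2$. The $k$th term of $\ell$ is therefore at least
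\[
\frac{|\sin(n\delta/2)|}{n|\sin(\delta/2)|}\ge\frac2\pi.
\]
So one of $\ell_1,\ell_2$ is at least $2/\pi$, and \eqref{eq:lower} gives $\kappa(\cP^{-1}\cA)\ge\frac2\pi C_1C_2\log n$.

This last bound does not depend on $\omega$, and it extends to $\beta=0$ by continuity. Indeed, keep the $2m\times2m$ frequency blocks of $\cP$ fixed and let $\omega$, and with it the vectors $\mathbf x_k$, vary continuously. This exhibits $\cP$ as a limit of HPD matrices to which the bound applies.
\end{proof}

The hypothesis on $K$ holds for any family of discretizations whose smallest eigenvalue converges. For such a family, with $\theta,T,\gamma$ fixed, $\omega=-1$ and $n$ even, Corollary \ref{cor:skew} and Theorem \ref{thm:barrier} show that $|\cP_S|$ and $\cP_{MS}$ both give condition numbers of exact order $\log^2n$. No HPD block skew-circulant preconditioner improves this order.

\subsection{MINRES - sine and cosine transform based preconditioners}

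We now turn to $\cP_B$ and $\cP_F$. The following proposition compares a preconditioner directly with $\cA$, so no low-rank remainder arises.

\begin{proposition}\label{prop:general}
Let $\cA$ be given by \eqref{eq:A}, where $B_n$ may be any real matrix with $B_n+B_n^\top\succeq0$. Let $C\ge1$, and let $H_1,H_2$ be SPD matrices with
\[
B_n^\top B_n+\alpha^2I_n\preceq H_1^2\preceq C(B_n^\top B_n+\alpha^2I_n),\qquad
B_nB_n^\top+\alpha^2I_n\preceq H_2^2\preceq C(B_nB_n^\top+\alpha^2I_n).
\]
Put $\mathcal H=\diag(H_1,H_2)\otimes I_m$, $\mathcal K=\tau I_{2n}\otimes K$ and $\cP=\mathcal H+\mathcal K$. Then
\[
\sigma(\cP^{-1}\cA)\subseteq\pm\Big[\frac1{\sqrt{1+C}},1\Big].
\]
\end{proposition}

\begin{proof}
Write $\cA=\cA_0+\tau J\otimes I_n\otimes K$ with $\cA_0=A(0)\otimes I_m$. The hypothesis says that $\cA_0^2\preceq\mathcal H^2\preceq C\cA_0^2$. By (F1), $\pm\cA_0\preceq\sqrt{\cA_0^2}\preceq\mathcal H$. Also $\pm\tau J\otimes I_n\otimes K\preceq\mathcal K$. Adding, we get $\pm\cA\preceq\cP$, so all eigenvalues of $\cP^{-1}\cA$ lie in $[-1,1]$.

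Next, since $B_n+B_n^\top$ and $K$ are positive semi-definite,
\[
\cA^2=\mat{\cT^\top\cT+\alpha^2I_{mn}&\\&\cT\cT^\top+\alpha^2I_{mn}}
=\cA_0^2+\tau I_2\otimes(B_n+B_n^\top)\otimes K+\mathcal K^2\succeq C^{-1}\mathcal H^2+\mathcal K^2.
\]
If $\cA\mathbf x=\lambda\cP\mathbf x$ with $\mathbf x\ne\mathbf 0$, the Cauchy--Schwarz and triangle inequalities give
\[
\lambda^2\|\cP\mathbf x\|^2=\|\cA\mathbf x\|^2\ge\frac{\|\mathcal H\mathbf x\|^2}C+\|\mathcal K\mathbf x\|^2\ge\frac{(\|\mathcal H\mathbf x\|+\|\mathcal K\mathbf x\|)^2}{1+C}\ge\frac{\|\cP\mathbf x\|^2}{1+C}.\qedhere
\]
\end{proof}

The next lemma verifies the hypotheses for the $\theta$-method and identifies the fast transforms.

\begin{lemma}\label{lem:trig}
Let $B_n$ be the matrix of the $\theta$-method, $\theta\in[\frac12,1]$, and let $V_n,U_n,\Sigma_n$ be given by \eqref{eq:VU}.
\begin{enumerate}[(i)]
\item $B_n+B_n^\top\succeq0$.
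\item $B_n^\top B_n\preceq V_n\Sigma_n^2V_n^\top\preceq2B_n^\top B_n$ and $B_nB_n^\top\preceq U_n\Sigma_n^2U_n^\top\preceq2B_nB_n^\top$.
\item If $\theta=\frac12$, then $B_n=U_n\Sigma_nV_n^\top$, and hence $\cP_F=\cP_B$.
\item If $\theta=1$, then $B_n=U_n'\Sigma_n'(V_n')^\top$ is a singular value decomposition, where $\vartheta_k'=\frac{(2k-1)\pi}{2n+1}$ and
\[
V_n'=\tfrac2{\sqrt{2n+1}}\big[\sin(j\vartheta_k')\big]_{j,k=1}^n,\quad
U_n'=\tfrac2{\sqrt{2n+1}}\big[\cos((j-\tfrac12)\vartheta_k')\big]_{j,k=1}^n,\quad
\Sigma_n'=\diag\big(2\sin\tfrac{\vartheta_k'}2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=(B_n^{(1)})^{-1}-\frac12I_n$. It is lower triangular, with $\frac12$ on the diagonal and $1$ below. So $E+E^\top$ is the all-ones matrix, which is positive semi-definite. From $B_n^{(2)}=I_n-(1-\theta)B_n^{(1)}$ we get
\[
B_n^{-1}=E+\tfrac\eta2I_n.
\]
Thus $B_n+B_n^\top=B_n^\top(E+E^\top+\eta I_n)B_n\succeq0$, which is (i).

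The $j$th entry of $E\mathbf x$ is the mean of the $j$th and $(j-1)$th partial sums of the entries of $\mathbf x$. Since $\sum_{i=1}^j\cos((i-\frac12)\vartheta)=\sin(j\vartheta)/(2\sin\frac\vartheta2)$, we obtain
\[
EU_n=V_n\diag\big(\tfrac12\cot\tfrac{\vartheta_k}2\big).
\]
For $\eta=0$, this is (iii). For general $\eta$, it gives
\[
(V_n\Sigma_n^2V_n^\top)^{-1}=EE^\top+\tfrac{\eta^2}4I_n.
\]
On the other hand,
\[
(B_n^\top B_n)^{-1}=EE^\top+\tfrac{\eta^2}4I_n+\tfrac\eta2(E+E^\top),\qquad0\preceq\tfrac\eta2(E+E^\top)\preceq EE^\top+\tfrac{\eta^2}4I_n,
\]
where the last inequality is $(E-\frac\eta2I_n)(E-\frac\eta2I_n)^\top\succeq0$. Taking inverses proves the first half of (ii). The second half follows in the same way, with $E^\top$ and $U_n$ in place of $E$ and $V_n$.

In (iv), $V_n'$ and $U_n'$ are the orthogonal sine transform of type VII and cosine transform of type VIII \cite{BYR}. The identity $\sin(j\vartheta)-\sin((j-1)\vartheta)=2\sin\frac\vartheta2\cos((j-\frac12)\vartheta)$ gives $B_nV_n'=U_n'\Sigma_n'$.
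\end{proof}

We can now state the outlier-free counterpart of \cite[Theorem 3.3 and Corollary 3.13]{FH24}.

\begin{theorem}\label{thm:main}
Let $\cA$, $\cP_B$ and $\cP_F$ be given by \eqref{eq:A}, \eqref{eq:PB} and \eqref{eq:PF}. For all $n\ge2$, $T,\gamma>0$, $\theta\in[\frac12,1]$ and all symmetric positive semi-definite $K$,
\[
\sigma(\cP_B^{-1}\cA)\subseteq\pm\Big[\frac1{\sqrt2},1\Big],\qquad\sigma(\cP_F^{-1}\cA)\subseteq\pm\Big[\frac1{\sqrt3},1\Big].
\]
Consequently,
\[
R_k(\cP_B)\le2(3-2\sqrt2)^{\lfloor k/2\rfloor},\qquad R_k(\cP_F)\le2(2-\sqrt3)^{\lfloor k/2\rfloor}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:trig}(i) and (ii), Proposition \ref{prop:general} applies to $\cP_B$ with $C=1$ and to $\cP_F$ with $C=2$. The residual bounds follow from (F5).
\end{proof}

Among preconditioners of this Kronecker form, no smaller ratio than $\sqrt2$ can be guaranteed for all $K$ and $\gamma$.

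\begin{proposition}\label{prop:optimal}
Fix $n$, $\theta$, $T$ and $\gamma$, and let $F,G$ be Hermitian matrices of order $2n$. Suppose that, for every symmetric positive semi-definite $K$, the matrix $\cP=F\otimes I_m+\tau G\otimes K$ is HPD and $\sigma(\cP^{-1}\cA)\subseteq\pm[a,b]$, where $0<a\le b$ do not depend on $K$. Then
\[
\frac ba\ge\frac{2\alpha}{\sqrt2\alpha+\|B_n\|},
\]
and the right side tends to $\sqrt2$ as $\gamma\to0$.
\end{proposition}

\begin{proof}
Take $\tau K=\mu I_m$. Put $p(\mu)=\det(F+\mu G)^{1/(2n)}$ and $d(\mu)=|\det A(\mu)|^{1/(2n)}$. Then $F\succ0$, $G\succeq0$, and $a\,p(\mu)\le d(\mu)\le b\,p(\mu)$ for all $\mu\ge0$.

Since $d(0)\ge\alpha$, we have $(\det F)^{1/(2n)}\ge\alpha/b$. Since $d(\mu)/\mu\to1$ as $\mu\to\infty$, we have $(\det G)^{1/(2n)}\ge1/b$. By (F3), $p(\alpha)\ge2\alpha/b$. On the other hand, $a\,p(\alpha)\le d(\alpha)\le\|A(\alpha)\|\le\sqrt2\alpha+\|B_n\|$.
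\end{proof}

\subsection{Implementation}

Let $\mathcal V=\diag(V_n,U_n)\otimes I_m$, and let $\sigma_1,\dots,\sigma_n$ be the diagonal entries of $\Sigma_n$. The vector $\mathbf w=\cP_F^{-1}\mathbf r$ is obtained as follows.
\begin{enumerate}[1.]
\item Form $\widetilde{\mathbf r}=\mathcal V^\top\mathbf r$, and split it into vectors $\widetilde{\mathbf r}_{i,k}\in\mathbb R^m$, $i=1,2$, $k=1,\dots,n$.
\item Solve the $2n$ independent systems $\big(\sqrt{\sigma_k^2+\alpha^2}\,I_m+\tau K\big)\widetilde{\mathbf w}_{i,k}=\widetilde{\mathbf r}_{i,k}$.
\item Form $\mathbf w=\mathcal V\widetilde{\mathbf w}$.
\end{enumerate}
By Lemma \ref{lem:trig}, these steps apply $\cP_B^{-1}$ when $\theta=\frac12$. When $\theta=1$, they do so with $V_n',U_n',\Sigma_n'$ in place of $V_n,U_n,\Sigma_n$. For $\frac12<\theta<1$ we do not claim a fast algorithm for $\cP_B$, and $\cP_F$ should be used.

Steps 1 and 3 reduce to diagonal scalings and fast Fourier transforms of length $2n$ or $2n+1$, so they take $\mathcal O(mn\log n)$ operations. Step 2 involves only $n$ different real SPD matrices, and no eigenvectors of $K$ are needed.

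With finite elements, multiply both $\cA$ and the preconditioner on the left and right by $I_{2n}\otimes M_m^{1/2}$. The preconditioned spectrum is unchanged, and $I_m$ and $K$ become $M_m$ and $K_m$. No square root of the mass matrix is then required.

The spatial solves may also be inexact. Suppose that each matrix $X$ in Step 2 is replaced by an SPD matrix $\widetilde X$ with $C_1\widetilde X\preceq X\preceq C_2\widetilde X$. By (F2), the inclusions of Theorem \ref{thm:main} then hold with $\pm[C_1/\sqrt2,C_2]$ and $\pm[C_1/\sqrt3,C_2]$.

\section{Examples}\label{sec:examples}

The examples in this section are worked out analytically. We report no new computations.

\begin{example}
Formula \eqref{eq:lambda} can be checked by hand for $n=2$, $\theta=\frac12$, $\omega=-1$, $\mu=0$ and $\alpha\to0$. In this limit $\ell=2$ and $\chi=\Delta=1$, so $\lambda_\pm=\sqrt2\pm1$. Directly, $D\to2I_4$, and the singular values of $\frac12B_2=\left[\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right]$ are $\sqrt2\pm1$.
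\end{example}

\begin{example}
The constant $\frac4\pi$ in $L_n$ is sharp. Let $\theta=\frac12$ and $\omega=-1$, with $n$ even. Fix $T$ and $\gamma$, and let the smallest eigenvalue of $K$ stay bounded, so that $n\rho=\mathcal O(1)$ for the lowest mode. We have $\beta=2$, $|b_k|=|c_k|$ and
\[
0\le\frac1{2|s_k|}-\frac1{\sqrt{w_k}}\le\frac{\rho|c_k|}{4s_k^2},\qquad\sum_{k=1}^ns_k^{-2}\le\frac{\pi^2n^2}4.
\]
So the two sides of the inequality in \eqref{eq:csc} differ by $\mathcal O(n\rho)=\mathcal O(1)$. Using $\csc x\ge1/\min\{x,\pi-x\}$, we find $\ell\ge\frac4\pi\log n-\mathcal O(1)$. By \eqref{eq:skew}, the largest eigenvalue of $|\cP_S|^{-1}\cA$ is $\frac4\pi\log n+\mathcal O(1)$.
\end{example}

\begin{example}
The first test problem of \cite{FH24} has the matrix of Theorem \ref{thm:iterations}, with $\theta=\frac12$. Table 1 of that paper nevertheless shows at most $6$ MINRES iterations and $3$ GMRES iterations on every mesh. Our formulas account for both numbers. At each time, all data of that problem are multiples of $\sin(\pi x_1)\sin(\pi x_2)$, whose grid values form an eigenvector of $K$. The iteration therefore stays in a single block. By Theorem \ref{thm:exact}, this block has at most the six eigenvalues $\pm1,\pm\lambda_+,\pm\lambda_-$. For GMRES, the block is the identity plus a matrix of rank $2$, so its minimal polynomial has degree at most $3$.

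For general data, Theorem \ref{thm:iterations} rules out a mesh-independent count with $|\cP_S|$. By Theorem \ref{thm:main}, MINRES with $\cP_B$ reduces the residual in the $\cP_B^{-1}$-norm by a factor $10^{-8}$ within $22$ iterations, for every right-hand side, mesh and $\gamma$. For $\cP_F$ and any $\theta\in[\frac12,1]$, the corresponding bound is $30$ iterations.
\end{example}

\section{Conclusions}

For the $\theta$-method with uniform steps and a time-independent symmetric positive semi-definite spatial matrix, we have found every eigenvalue produced by the absolute value block $\omega$-circulant preconditioner of \cite{FH24}. With $\omega=-1$ and even $n$, the outliers cost at most $\mathcal O(\log^2n)$ MINRES iterations at a fixed tolerance, and this order is attained for the five-point Laplacian. For fixed problem data, the condition number is unbounded for every HPD block $\omega$-circulant preconditioner.

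Using a sine transform for the state and a cosine transform for the adjoint removes the outliers without additional spatial solves. For the backward Euler and Crank--Nicolson methods, the condition number is at most $\sqrt2$, which is optimal in the sense of Proposition \ref{prop:optimal}. For the other $\theta\in[\frac12,1]$, the fast variant gives at most $\sqrt3$.

Proposition \ref{prop:general} applies to any temporal matrix with positive semi-definite symmetric part. Extending the method to other schemes of this kind therefore amounts to finding fast matrices $H_1$ and $H_2$. Nonsymmetric and time-dependent spatial operators are not covered by our analysis.

\begin{thebibliography}{99}

\bibitem{BCW} Z.-Z. Bai, F. Chen, and Z.-Q. Wang, Additive block diagonal preconditioning for block two-by-two linear systems of skew-Hamiltonian coefficient matrices, \emph{Numer. Algorithms} 62 (2013), 655--675.

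\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{BSM} A. Bouillon, G. Samaey, and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control, \emph{SIAM J. Sci. Comput.} 46 (2024), A2298--A2323; arXiv:2302.06406.

\bibitem{BYR} V. Britanak, P. C. Yip, and K. R. Rao, \emph{Discrete Cosine and Sine Transforms}, Academic Press, 2007.

\bibitem{CMS} M. Crocoll, R. Maier, and J. Storn, A parallel-in-time solver via orthogonal decompositions, arXiv:2612.41044.

\bibitem{FH24} P. Y. Fung and S. Y. Hon, Block $\omega$-circulant preconditioners for parabolic optimal control problems, \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 2263--2286. Numbering refers to arXiv:2406.00952.

\bibitem{FH26} P. Y. Fung and S. Y. Hon, A diagonalization-based preconditioner for Crank--Nicolson discretized parabolic optimal control problems, arXiv:2612.23987.

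\bibitem{Garai} G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control, arXiv:2612.17431.

\bibitem{Greenbaum} A. Greenbaum, \emph{Iterative Methods for Solving Linear Systems}, SIAM, 1997.

\bibitem{HFL} S. Y. Hon, P. Y. Fung, and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems, \emph{SIAM J. Matrix Anal. Appl.} 47 (2026), 214--243.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{KK} M. Kollmann and M. Kolmbauer, A preconditioned MinRes solver for time-periodic parabolic optimal control problems, \emph{Numer. Linear Algebra Appl.} 20 (2013), 761--784.

\bibitem{LW} X.-L. Lin and S.-L. Wu, A parallel-in-time preconditioner for Crank--Nicolson discretization of a parabolic optimal control problem, \emph{J. Comput. Appl. Math.} 451 (2024), 116106.

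\bibitem{Lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{MP} T. A. Manteuffel and S. V. Parter, Preconditioning and boundary conditions, \emph{SIAM J. Numer. Anal.} 27 (1990), 656--694.

\bibitem{NS} M. Neum\"uller and I. Smears, Time-parallel iterative solvers for parabolic evolution equations, \emph{SIAM J. Sci. Comput.} 41 (2019), C28--C51.

\bibitem{PW} J. Pestana and A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 273--288.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{SZ} O. Steinbach and M. Zank, Coercive space-time finite element methods for initial boundary value problems, \emph{Electron. Trans. Numer. Anal.} 52 (2020), 154--194.

\bibitem{Troltzsch} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, 2010.

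\bibitem{VK} E. Vecharynski and A. V. Knyazev, Absolute value preconditioning for symmetric indefinite linear systems, \emph{SIAM J. Sci. Comput.} 35 (2013), A696--A718.

\bibitem{Widom} H. Widom, Extremal polynomials associated with a system of curves in the complex plane, \emph{Adv. Math.} 3 (1969), 127--232.

\bibitem{WZ} S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 88.

\end{thebibliography}

\end{document}
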